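# Remembering who won resolves the iterated crowdsourcing dilemma under rare errors

Claude

*Autonomous unpublished manuscript*

In the crowdsourcing dilemma game, two firms compete for a prize and can sabotage each other's crowdsourced solutions. When the damage and the cost of an attack are both small, both firms attack in the single-shot game. Reactive strategies remove the attacks in only part of this parameter region, and do so by abandoning crowdsourcing. We ask what changes if the firms also remember who won. We construct a single pure strategy that uses the realized actions of both firms and the winners in the last nine rounds. At every point of the region, if errors are sufficiently rare, it is evolutionarily stable against mutants of any finite memory. Both firms then crowdsource without attacking in all but a vanishing fraction of rounds. The record of winners is essential. For any fixed memory length and almost all parameter values with sufficiently cheap attacks, no equilibrium in pure strategies that use only past actions improves on perpetual attack as errors vanish. This remains true if the firms observe a public lottery of fixed size.

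&nbsp;

A firm that opens a task to the crowd obtains better solutions, but it also gives a competitor something to attack. Naroditskiy et al. modeled this tradeoff as a two-stage contest [1]. Oishi, Cebrian, Abeliuk, and Masuda introduced an iterated version with implementation errors and listed its evolutionarily stable strategies (ESSs) among the reactive strategies, which respond to the opponent's last action [2]. Their conclusion was largely negative. In the region where the single-shot game leads to mutual attack, none of their ESSs sustains crowdsourcing without attacks. When attacks are cheap enough, none improves on mutual attack in the limit of rare errors. Later work obtained cooperation in a related contest by letting a platform assign ratings and prices [3].

Longer memory is the usual remedy in the theory of direct reciprocity. All-or-none strategies generalize win-stay lose-shift [4] and are stable in the donation game, but they need a memory of about cost/(benefit − cost) rounds [5]. In the crowdsourcing game, the corresponding length diverges as attacks become cheap. Other strategies of short memory are Nash equilibria for the error-free or limiting payoffs [6, 7], whereas the ESS test of Ref. [2] is decided by the first nonzero term in the error probability. Errors can make contrite retaliation evolutionarily stable [8], but the standing on which it relies is not determined by a bounded number of past rounds. Folk theorems with bounded recall concern discounted games and allow the memory length to depend on the payoffs [9, 10].

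The crowdsourcing game produces a piece of information that the prisoner's dilemma lacks. Each round has a winner, who is determined partly by the actions and partly by chance. The strategies in Ref. [2] ignore this information, including the one identified there with win-stay lose-shift. We show that, with rare errors, it changes the memory needed to resolve the dilemma throughout the region from unbounded to at most nine rounds.

## Results

### Model

We use the game of Ref. [2]. In each round, each of two players selects CA, CN, SA, or SN. The first letter states whether the player crowdsources (C) or works in-house (S). The second states whether the player attacks (A) or not (N) if the opponent crowdsources. Each of the two decisions is independently reversed with probability $\epsilon$.

Productivity is zero in-house and uniform on $(0,1)$ under crowdsourcing. An attack costs $q$ and lowers the victim's productivity by $d$. The more productive player wins a unit prize, and ties are broken by a fair coin. We write

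$$c=\tfrac12-d,\qquad h=d-\tfrac12d^2 .$$

Throughout, $(d,q)$ lies in region (A) of Ref. [2], which is

$$0<d<\tfrac12,\qquad 0<q<h .$$

Here CA is the only ESS of the single-shot game, and it yields $1/2-q$.

Table 1 names the nine possible *outcomes*, i.e., pairs of realized actions. An asterisk means that the player had no opportunity to attack. In outcome $\mathsf y_i$, player $i$ loses with certainty, and we say that $i$ *yields*.

**Table 1.** Outcomes, and the expected payoff $u$ of player 1 minus $1/2$.

| Outcome | Player 1 | Player 2 | $u$ |
|---|---|---|---|
| $\mathsf n$ | CN | CN | $0$ |
| $\mathsf f$ | CA | CA | $-q$ |
| $\mathsf s$ | S\* | S\* | $0$ |
| $\mathsf a_1$ | CA | CN | $h-q$ |
| $\mathsf a_2$ | CN | CA | $-h$ |
| $\mathsf b_1$ | SA | C\* | $-c-q$ |
| $\mathsf b_2$ | C\* | SA | $c$ |
| $\mathsf y_1$ | SN | C\* | $-1/2$ |
| $\mathsf y_2$ | C\* | SN | $1/2$ |

A *history* lists the outcomes and the winners of the most recent rounds. A pure strategy of memory $m$ assigns an action to each possible history of length $m$, read from the player's own side. Let $\pi_{\tau\sigma}$ be the stationary payoff per round of strategy $\tau$ against strategy $\sigma$. The two players share one prize, so $\pi_{\sigma\sigma}$ equals $1/2$ minus $q$ times a player's frequency of attack. In particular, $\pi_{\sigma\sigma}\le 1/2$. As in Ref. [2], we fix $(d,q)$ and then let $\epsilon$ be small.

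### A strategy that remembers the winner

In each round, the strategy $\sigma^*$ *calls* for an outcome. For $\mathsf n$, both players select CN. For $\mathsf f$, both select CA. For $\mathsf b_i$ or $\mathsf y_i$, player $i$ selects SA or SN, respectively, and the other player selects CA.

A *script* is a finite sequence of calls. The central one is

$$\omega_i=\mathsf b_i\;\mathsf y_{\text{winner}}\;\mathsf n ,$$

in which the winner of the first round yields in the second. This is the only use that $\sigma^*$ makes of the winners. The strategy consists of three rules.

**Signals.** Whenever the latest outcomes form one of the following patterns, a new script starts, regardless of what came before.

- After $\mathsf n\,\mathsf n$, the script is $\mathsf n$.
- After $\mathsf b_i\,\mathsf y_j\,\mathsf n$, with either $j$, the script is $\omega_i$.
- After $\mathsf f\,\mathsf f\,\mathsf f\,\mathsf f\,\mathsf f\,\mathsf a_j$, the script is $\mathsf y_i\,\omega_i$, where $i\ne j$. We say that player $i$, who failed to attack, has *conceded*.

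The scripts started by the first two signals are *regular*. All other scripts are *irregular*.

**Repairs.** A *slip* is an outcome that differs from the call and can be produced by a single error. A call for $\mathsf n$ or $\mathsf f$ has four slips, and a call for $\mathsf b_i$ or $\mathsf y_i$ has three. After a slip in a regular script, the rest of that script is replaced by an irregular repair script.

- In the regular script $\mathsf n$, slip $\mathsf a_i$ or $\mathsf y_i$ is repaired by $\mathsf y_i\,\mathsf f\,\mathsf f\,\mathsf f\,\mathsf f\,\mathsf n\,\mathsf n$.
- The repairs for $\omega_1$ are given in Table 2. Those for $\omega_2$ are obtained by exchanging the players.

**War.** Any other departure from a script starts a *war*, unless it completes a signal. In a war, the strategy calls for $\mathsf f$ until the next signal.

**Table 2.** Repairs of slips in the regular script $\omega_1$. The last four columns are used in Methods. $W$, $A_1$, and $A_2$ compare the slip and its repair with the error-free remainder of $\omega_1$. $W$ is the change in player 1's expected number of wins minus half the number of rounds. $A_i$ is the change in the number of attacks by player $i$. $X$ is the number of possible slips in the repair.

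| Call (weight) | Slip | Made by | Repair | $W$ | $A_1$ | $A_2$ | $X$ |
|---|---|---|---|---|---|---|---|
| $\mathsf b_1$ ($1$) | $\mathsf y_1$ | 1 | $\omega_1$ | $-1/2$ | 0 | 0 | 10 |
| | $\mathsf f$ | 1 | $\omega_1$ | $0$ | 1 | 1 | 10 |
| | $\mathsf s$ | 2 | $\mathsf y_2\,\mathsf y_2\,\mathsf n\,\mathsf n$ | $1$ | −1 | 0 | 14 |
| $\mathsf y_1$ ($d$) | $\mathsf b_1$ | 1 | $\mathsf y_1\,\omega_1$ | $-c$ | 2 | 0 | 13 |
| | $\mathsf a_2$ | 1 | $\mathsf y_1\,\omega_1$ | $-h$ | 1 | 1 | 13 |
| | $\mathsf s$ | 2 | $\mathsf y_2\,\omega_1$ | $1$ | 1 | 0 | 13 |
| $\mathsf y_2$ ($1-d$) | $\mathsf s$ | 1 | $\omega_1$ | $-1/2$ | 1 | 0 | 10 |
| | $\mathsf b_2$ | 2 | $\mathsf y_2\,\omega_1$ | $c$ | 1 | 1 | 13 |
| | $\mathsf a_1$ | 2 | $\mathsf y_2\,\omega_1$ | $h$ | 2 | 0 | 13 |
| $\mathsf n$ ($1$) | $\mathsf a_1$ | 1 | $\mathsf y_1\,\omega_1$ | $h-1/2$ | 2 | 0 | 13 |
| | $\mathsf y_1$ | 1 | $\omega_1$ | $-1/2$ | 1 | 0 | 10 |
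| | $\mathsf a_2$ | 2 | $\mathsf y_2\,\omega_1$ | $1/2-h$ | 1 | 1 | 13 |
| | $\mathsf y_2$ | 2 | $\omega_1$ | $1/2$ | 1 | 0 | 10 |

Every script ends by completing a signal. We say that the players are in *peace* during a script that ends with $\mathsf n\,\mathsf n$ or consists of the single call $\mathsf n$. They are in the *sentence of player $i$* during a script that ends with $\omega_i$. The third row of Table 2 ends a sentence, and we call it the *release*.

The strategy has memory nine. The longest records, from the beginning of the latest signal up to a scripted call, are of the following three forms, each of length nine:

$$\mathsf n\mathsf n\cdot\text{slip}\cdot\mathsf y\mathsf f\mathsf f\mathsf f\mathsf f\mathsf n,\qquad \mathsf b\mathsf y\mathsf n\cdot\mathsf b\mathsf y\cdot\text{slip}\cdot\mathsf y\mathsf b\mathsf y,\qquad \mathsf f\mathsf f\mathsf f\mathsf f\mathsf f\mathsf a\cdot\mathsf y\mathsf b\mathsf y .$$

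If the last nine rounds contain no signal, the players are therefore at war. The rules do not involve $d$, $q$, or $\epsilon$.

### Evolutionary stability

**Theorem 1.** *For every $(d,q)$ in region (A), there is $\epsilon_0(d,q)>0$ such that, for $0<\epsilon<\epsilon_0$,*

$$\pi_{\tau\sigma^*}<\pi_{\sigma^*\sigma^*}$$

*for every pure strategy $\tau\neq\sigma^*$ of any finite memory. In particular, $\sigma^*$ is an ESS. Two players who adopt $\sigma^*$ realize (CN, CN) in a fraction $1-\mathcal O(\epsilon)$ of the rounds, and*

$$\pi_{\sigma^*\sigma^*}=\tfrac12-129\,q\epsilon+\mathcal O(\epsilon^2).$$

The proof is given in Methods. The mechanism is as follows.

When attacks are cheap, a few rounds of mutual attack cannot deter anyone, so a war must outlast the players' memory. Under $\sigma^*$, a war ends when one player concedes by mistake, which takes about $1/(2\epsilon)$ rounds. The difficulty is to prevent a player from conceding on purpose.

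The sentence removes this incentive. In $\omega_1$, player 1 wins the first round with probability $d$. The second round reverses the result, so the players win equally often whatever the value of $d$. The net effect of $\omega_1$ is that player 1 pays for one useless attack and player 2 pays for none. The sentence continues until player 2 makes the error that causes the release, which takes about $1/\epsilon$ repetitions.

A player who concedes thus expects to pay for $1/\epsilon$ attacks. A player who continues the war expects to pay for

$$\frac1{2\epsilon}+\frac12\cdot\frac1\epsilon=\frac1\epsilon$$

attacks as well. Conceding brings no benefit at the leading order, and the repairs are chosen so that it is harmful at the next order. Finally, it takes two errors to leave peace. Wars and sentences therefore occupy a fraction $\mathcal O(\epsilon^2\cdot\epsilon^{-1})$ of the time.

### Strategies that ignore the winner

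One might suspect that the winner serves only as a source of randomness or as a way to break the symmetry between the players. To test this, we replace the winner by a public lottery with $r$ equally likely values, drawn independently of everything else in each round. Exchanging the players may permute the values by a fixed involution, which allows a coin that points at one of the players. The case $r=1$ means that only the actions are remembered.

**Theorem 2.** *Fix $m\geq1$ and $r\ge1$, and consider the pure strategies that depend on the outcomes and lottery values of the last $m$ rounds. Let $(d,q)$ in region (A) satisfy*

$$(m+1)\,r^m\,q<\min\{h,\;c+q\},\tag{1}$$

*and assume that $1,d,d^2,q$ are linearly independent over the rationals. If such a strategy $\sigma$ satisfies $\pi_{\tau\sigma}\le\pi_{\sigma\sigma}$ for all such $\tau$ and all sufficiently small $\epsilon$, then*

$$\pi_{\sigma\sigma}=\tfrac12-q+\mathcal O(\epsilon).$$

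The independence assumption excludes a set of measure zero. Hence, for every $m$ and $r$, there is a part of region (A) of positive area in which every ESS of this class attacks in almost all rounds.

The obstruction is that a fixed schedule of actions cannot make one player pay for more attacks than the other while keeping the wins balanced, except for special parameter values. The winner differs from a lottery because its distribution depends on $d$ in exactly the way that restores the balance.

## Discussion

We showed that repeated encounters can resolve the crowdsourcing dilemma in the whole of region (A), provided that errors are rare and the players remember who won. Relative to Ref. [2], the limiting payoff rises from $1/2-q$ to its maximum $1/2$ when $q<1/2-d$. Throughout region (A), the players also keep crowdsourcing. Relative to all-or-none strategies [5], the required memory no longer diverges as $q\to0$, and the same strategy works for all parameter values in the region.

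Several ingredients have precedents. Using errors to obtain strict stability goes back to Boyd [8]. Marking the phases of a strategy by recognizable sequences of actions is the method of the bounded-recall folk theorems [9, 10]. The equal value of conceding and continuing resembles the war of attrition [11]. Placing a player's continuation value under the opponent's control resembles belief-free equilibria [12]. The new element is the use of realized wins to build a one-sided punishment that is balanced for every $d$. This lets the required equality hold with pure actions and without tuning to the payoffs.

The result has limitations. The threshold $\epsilon_0$ depends on $(d,q)$, and we make no claim about a fixed error rate as $q\to0$. We have not minimized the memory length or the coefficient 129. Where the reactive win-stay lose-shift strategy of Ref. [2] is stable, it loses less at order $\epsilon$, although it does not crowdsource. Theorem 1 concerns stability and does not show that evolution is likely to find $\sigma^*$. Finally, $\sigma^*$ uses the player's own realized actions. We do not know whether the opponent's actions and the winners alone would suffice.

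## Methods

### Relative values

Let both players adopt a strategy $\sigma$, and put $g=\pi_{\sigma\sigma}-1/2$. Every outcome has positive probability in every round, so the chain on possible histories is ergodic. Player 1 therefore has a relative value function $V$, unique up to a constant [13], such that

$$V(x)+g=Q(x,\sigma(x)),\qquad Q(x,\alpha)=\mathrm E\,[\,u+V(x')\mid x,\alpha\,].\tag{2}$$

Here player 1 intends action $\alpha$ after history $x$, player 2 follows $\sigma$, and $x'$ is the next history.

Let $\mu$ be the stationary distribution of $\tau$ against $\sigma$, on histories long enough for both strategies. Stationarity gives $\mathrm E\,V(x')=\mathrm E\,V(x)$, so

$$\pi_{\tau\sigma}-\pi_{\sigma\sigma}=\sum_x\mu(x)\,[\,Q(x,\tau(x))-Q(x,\sigma(x))\,].\tag{3}$$

All $\mu(x)$ are positive. To prove the stability claim in Theorem 1, it thus suffices to show that

$$D:=Q(x,\alpha)-Q(x,\sigma^*(x))<0$$

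for every history $x$ of length nine and every $\alpha\ne\sigma^*(x)$. These are finitely many inequalities, so $\epsilon_0$ does not depend on $\tau$.

### Calculation of the relative values of $\sigma^*$

We use two properties of the scripts, which can be read from their definitions.

1. Neither following a script nor slipping in a regular script completes a signal prematurely.
2. Outside a war, a departure from the script can complete a signal only if the outcome is $\mathsf n$ and the call was $\mathsf b_i$.

For the second property, note that five consecutive $\mathsf f$ never occur outside a war. In addition, a scripted round preceded by $\mathsf n$ or by $\mathsf b\,\mathsf y$ calls for either $\mathsf n$ or $\mathsf b_i$. In particular, every slip in an irregular script starts a war.

Let $\ell(x)=1$ in a war and in the sentence of player 1, and let $\ell(x)=0$ otherwise. Put $\Lambda=q/\epsilon$ and $v=V+\Lambda\ell$. Equation (2) becomes

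$$v(x)+g=\mathrm E\,[\,u-\Lambda\,\Delta\ell+v(x')\,],\qquad \Delta\ell=\ell(x')-\ell(x).\tag{4}$$

We call $u-\Lambda\Delta\ell$ the *corrected payoff*. Its expectation is $\mathcal O(1)$ in each round because $\ell$ changes only through errors.

We distinguish four *base states*:

- $P$, just after $\mathsf n\,\mathsf n$;
- $T_1$ and $T_2$, just after $\mathsf b_1\,\mathsf y\,\mathsf n$ and $\mathsf b_2\,\mathsf y\,\mathsf n$, respectively;
- $Z$, just after five consecutive $\mathsf f$.

The future from a base state does not depend on earlier rounds. We normalize $v(P)=0$. The value of $\ell$ falls from 1 to 0 only in the following cases:

$$\mathsf s\text{ at }T_1,\qquad \mathsf a_1\text{ at }Z,\qquad \mathsf n\text{ completing a signal when the call was }\mathsf f\text{ or }\mathsf b_1.\tag{5}$$

A *stage* runs from a base state to the next visit to a base state. Error-free play reaches a base state from any history within seven rounds, so stage lengths have geometric tails uniformly for small $\epsilon$. For a stage starting at $Y$, let $\rho_Y$ be the expected total corrected payoff, $t_Y$ the expected length, and $p_{YY'}$ the probability of ending at $Y'$. Summing Eq. (4) over a stage gives

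$$v(Y)=\rho_Y-g\,t_Y+\sum_{Y'}p_{YY'}\,v(Y').\tag{6}$$

Up to $\mathcal O(\epsilon)$, we have $t_P=t_Z=1$ and $t_{T_i}=3$. The probabilities $p_{T_iP}$ and $p_{ZT_i}$ equal $\epsilon+\mathcal O(\epsilon^2)$. All other transitions between distinct base states have probability $\mathcal O(\epsilon^2)$. It follows that all but a fraction $\mathcal O(\epsilon)$ of the stages start at $P$. This proves the claim about the frequency of (CN, CN).

We next calculate each $\rho_Y$ up to $\mathcal O(\epsilon^2)$. Each slip has probability $\epsilon+\mathcal O(\epsilon^2)$. An irregular script with $\ell=0$ and $X$ possible slips therefore contributes $-qX+\mathcal O(\epsilon)$ through the term $-\Lambda\Delta\ell$.

Some outcomes that are not slips have probability $\epsilon^2+\mathcal O(\epsilon^3)$. They are as follows.

| Call | Outcomes of probability $\epsilon^2+\mathcal O(\epsilon^3)$ |
|---|---|
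| $\mathsf n$ | $\mathsf f,\ \mathsf s,\ \mathsf b_1,\ \mathsf b_2$ |
| $\mathsf b_1$ | $\mathsf a_1,\ \mathsf a_2,\ \mathsf b_2$ |
| $\mathsf y_1$ | $\mathsf n,\ \mathsf f,\ \mathsf b_2$ |

The lists for $\mathsf b_2$ and $\mathsf y_2$ follow by symmetry. Each such outcome starts a war, and contributes $-q\epsilon$ if $\ell=0$. The remaining departures from these calls have probability $\mathcal O(\epsilon^3)$.

**Stage from $P$.** Wins cancel by symmetry. Over the four slips and their repairs, player 1 attacks $1+4\cdot4=17$ times. Each repair has $3+16+8=27$ possible slips, and there are four double errors. Thus

$$\rho_P=-(17+4\cdot27+4)\,q\epsilon=-129\,q\epsilon .$$

**Stage from $T_1$.** The weighted column sums in Table 2 are

$$\sum W=\tfrac12+w,\qquad \sum A_1=9,\qquad\sum A_2=3,\qquad \sum X=116+3d .$$

Here we used $c+h=(1-d^2)/2$ and defined

$$w=d\,(1-c-h)+(1-d)\left(c+h-\tfrac12\right)=\tfrac d2\,(1-d+2d^2).$$

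Without errors, the stage pays $-q$ to player 1. The release has probability $\epsilon(1-\epsilon)$ and contributes $q-q\epsilon$. Its repair has $\ell=0$ and 14 possible slips. By (5), other changes of $\ell$ contribute $\mathcal O(\epsilon^2)$. Thus

$$\rho_{T_1}=-q+\left(\tfrac12+w-9q\right)\epsilon+(q-q\epsilon)-14q\epsilon=\left(\tfrac12+w-24q\right)\epsilon .$$

**Stage from $T_2$.** Player 1 now has the role of player 2 in Table 2, and $\ell=0$. The error-free stage pays zero. There are $3+3+4=10$ double errors. Thus

$$\rho_{T_2}=-\left[\tfrac12+w+(3+116+3d+10)\,q\right]\epsilon .$$

**Stage from $Z$.** Wins cancel by symmetry, and the error-free stage pays $-q$. After slips $\mathsf a_1$, $\mathsf a_2$, $\mathsf b_1$, and $\mathsf b_2$, the stage contains $1$, $1$, $6$, and $5$ attacks by player 1, respectively. This is an excess of 9 in total. Outcome $\mathsf a_1$ has probability $\epsilon(1-\epsilon)^3$. It lowers $\ell$ and is followed by a script with 13 possible slips. Thus

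$$\rho_Z=-q-9q\epsilon+(q-3q\epsilon)-13q\epsilon=-25\,q\epsilon .$$

**Solution.** Let $M$ be the largest $|v(Y)|$ over the base states. Equation (6) at $P$ gives $g=\mathcal O(\epsilon+\epsilon^2M)$. The other three equations then give $M=\mathcal O(1+\epsilon M)$, so $M=\mathcal O(1)$. Consequently,

$$g=-129\,q\epsilon+\mathcal O(\epsilon^2),$$

which is the payoff stated in Theorem 1. Up to $\mathcal O(\epsilon)$, Eq. (6) also gives

$$\begin{aligned}
v(T_1)&=(\rho_{T_1}-3g)/\epsilon=\tfrac12+w+363q,\\
v(T_2)&=(\rho_{T_2}-3g)/\epsilon=-\tfrac12-w+(258-3d)\,q,\\
v(Z)&=\tfrac12\left[v(T_1)+v(T_2)+(\rho_Z-g)/\epsilon\right]=\tfrac12(725-3d)\,q .
\end{aligned}\tag{7}$$

The remaining values follow from Eq. (4), again up to $\mathcal O(\epsilon)$.

- In a war whose history ends with exactly $k<5$ consecutive $\mathsf f$, we have $v=z+kq$, where $z=v(Z)-5q$.
- In a script, $v$ is the value of the base state at its end plus the expected error-free payoff of the remaining calls. If the script is irregular and $\ell=0$, we subtract $q$ for each remaining possible slip. At $T_1$, we add $q$ for the chance of release.

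In particular, the value just after player 1 concedes is

$$e=v(T_1)-\tfrac12-q=w+362q .$$

In the sentence of player 1, we have $v\ge e$ when the call is $\mathsf y_1$, and $v\ge e+1/2$ for all other calls.

For $0<d<1/2$, we have $0<w\le d/2\le 2h/3$. Together with $q<h$, this gives the two key inequalities

$$e-z=w+\tfrac12(9+3d)\,q>0,\qquad e-v(Z)=w+\tfrac12(3d-1)\,q<\tfrac23h+\tfrac14h<h .\tag{8}$$

The first keeps a sentenced player from restarting the war. The second keeps a player at war from conceding.

### Evolutionary stability of $\sigma^*$

We first consider a deviation $\alpha$ whose error-free outcome $o$ differs from the call. Let $x_o$ be the resulting history. Because $v$ is bounded,

$$D=u(o)+v(x_o)-v(x)+\beta+\mathcal O(\epsilon),\qquad \beta=-\Lambda\,\mathrm E[\Delta\ell\mid x,\alpha].\tag{9}$$

If $\ell(x)=0$, then $\beta\le0$. If $\ell(x)=1$, each event in (5) requires an error by player 2 together with a suitable action by player 1. Hence $\beta=\mathcal O(\epsilon)$ with two exceptions, in which $\beta\le q+\mathcal O(\epsilon)$:

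- $\alpha=\mathrm{SN}$ at $T_1$;
- $\alpha=\mathrm{CN}$ when the call is $\mathsf f$ or $\mathsf b_1$ and $\mathsf n$ would complete a signal.

By property 2, a deviation from a script either starts a war or is a slip in a regular script. We omit the $\mathcal O(\epsilon)$ terms in Cases 1–3.

**Case 1: $\ell(x)=0$.** If $o$ starts a war, then $D=-\Lambda+\mathcal O(1)<0$.

A slip at $P$ gains at most $h$ and is followed by a yield, so $D\le h-1/2<0$.

For a slip in the sentence of player 2, we read Table 2 with the roles exchanged. Except for the release, $D\le-W$, and $W>0$ in every row in which player 2 makes the slip. For the release, Eq. (7) gives

$$D\le-1-v(T_2)<w-\tfrac12<0 .$$

**Case 2: the sentence of player 1.** If $o$ is a slip in the regular script, then $D\le W-qA_1$. At $T_1$, this holds because $\beta$ at most replaces the term $q$ for the chance of release that is contained in $v(T_1)$. In every row of Table 2 in which player 1 makes the slip, $W-qA_1<0$.

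Suppose instead that $o$ starts a war. We bound $u(o)+v(x_o)+\beta$ for each call.

- For call $\mathsf y_1$, the previous outcome is not $\mathsf f$. Outcomes $\mathsf f$, $\mathsf a_2$, and $\mathsf b_1$ give $z$, $z-h$, and $z-c-q$, respectively.
- For call $\mathsf b_1$, at most one $\mathsf f$ precedes the round. Outcomes $\mathsf f$, $\mathsf a_2$, and $\mathsf y_1$ give at most $z+q$, $z-h+q$, and $z-1/2$, respectively.
- For call $\mathsf n$, the bound is $z+h-q$.
- For call $\mathsf y_2$, the outcome is $\mathsf s$, which gives $z$.

In the first case, $v(x)\ge e>z$ by (8). In the other three, $v(x)\ge e+1/2>z+h$, and all the bounds are below $z+h$. Hence $D<0$.

**Case 3: war.** Here $v(x)\ge z$. Actions SA and SN give $z-c-q$ and $z-1/2$, so they are worse. If $x\neq Z$, action CN gives at most $z-h+q<z$. At $Z$, action CN is a concession and $\mathsf n$ would complete no signal. Therefore,

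$$D=-h+e-v(Z)<0$$

by (8).

**Case 4: deviations that do not change the error-free outcome.** These occur only when the call is $\mathsf y_2$ or $\mathsf b_2$ and player 1 selects CN instead of CA. The two actions differ only if player 2 crowdsources by mistake.

Let $H(o)=u(o)+V(x_o)$. Let $p_A$ and $p_N$ be the probabilities that player 2 carries out CA and CN, respectively. Then

$$-D=(1-2\epsilon)(1-\epsilon)\Big\{p_A\big[H(\mathsf f)-H(\mathsf a_2)\big]+p_N\big[H(\mathsf a_1)-H(\mathsf n)\big]\Big\}+\mathcal O(\epsilon^2).$$

The remainder covers the event that player 1 also errs and works in-house. In that event, $\mathsf b_1$ is compared with $\mathsf y_1$, and both start a war.

For call $\mathsf y_2$, we have $p_N=\epsilon(1-\epsilon)$ and $p_A=\epsilon^2$. Outcomes $\mathsf f$, $\mathsf a_2$, and $\mathsf n$ all start a war, so $H(\mathsf f)-H(\mathsf a_2)=\mathcal O(1)$. The difference $H(\mathsf a_1)-H(\mathsf n)$ equals

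- $h-q+\mathcal O(\epsilon)$ in an irregular script;
- $h-q+e+1-z+\mathcal O(\epsilon)$ in the regular script $\omega_1$;
- $\Lambda+\mathcal O(1)$ in the regular script $\omega_2$.

For call $\mathsf b_2$, we have $p_A=\epsilon(1-\epsilon)$ and $p_N=\epsilon^2$. Outcome $\mathsf n$ may complete a signal, but in any case $H(\mathsf a_1)-H(\mathsf n)\ge-\Lambda-\mathcal O(1)$. In the regular script, $H(\mathsf f)-H(\mathsf a_2)=\Lambda+\mathcal O(1)$. In an irregular script, both outcomes start a war, and

$$H(\mathsf f)-H(\mathsf a_2)\ge(-q+z+q)-(-h+z)-\mathcal O(\epsilon)=h-\mathcal O(\epsilon).$$

For both calls, therefore, $-D\ge(h-q)\,\epsilon-\mathcal O(\epsilon^2)>0$.

These cases exhaust all deviations, and Eq. (3) completes the proof of Theorem 1. ∎

### Equilibria without the record of winners

We now prove Theorem 2. Histories consist of $m$ outcomes and $m$ lottery values. Let $\bar x$ denote $x$ with the players exchanged. Applying Eq. (3) to mutants that differ from $\sigma$ at a single history gives

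$$Q(x,\alpha)\le V(x)+g\qquad\text{for all }x\text{ and }\alpha,\tag{10}$$

with equality for $\alpha=\sigma(x)$.

Normalize $\min V=0$, and choose a sequence $\epsilon\to0$ along which the minimum is attained at a fixed history $x_0$. All estimates below refer to this sequence. This suffices because $g$ is a rational function of $\epsilon$.

**Step 1: bounded values propagate.** Suppose that $V(x)=\mathcal O(1)$ and that $x'$ can follow $x$ without errors under some action of player 1. That transition has probability at least $(1-\epsilon)^4/r$. Because $V\ge0$, Eq. (10) gives $V(x')=\mathcal O(1)$. In the same way, $V(x')=\mathcal O(1/\epsilon)$ if one error is needed.

**Step 2: mutual attack persists and has bounded value.** Let $F$ be the set of histories whose $m$ outcomes are all $\mathsf f$. Consider the error-free chain in which player 1 always selects CA and player 2 follows $\sigma$. Let $C$ be a closed communicating class reachable from $x_0$. By Step 1, $V=\mathcal O(1)$ on $C$.

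Let $\nu$ be the stationary frequency, in $C$, with which player 2 does not select CA. By Table 1, player 1 obtains $u=-q$ against CA. Against any other action, player 1 obtains at least $-q+\eta$, where $\eta=\min\{h,c+q\}$. We average Eq. (10) with $\alpha=\mathrm{CA}$ over the stationary distribution of $C$ and drop the nonnegative values reached by errors. The result is

$$0\ge g\ge-q+\eta\nu-\mathcal O(\epsilon).$$

By (1), it follows that $\nu<1/[(m+1)r^m]$.

Suppose that player 2 does not select CA at some $x\in F$. From any history, the next $m$ lottery values agree with those of $x$ with probability $r^{-m}$. In that event, player 2 departs from CA at least once in the next $m+1$ rounds. This contradicts the bound on $\nu$. Since $F$ is invariant under exchanging the players, both players select CA on $F$.

If $C$ did not meet $F$, player 2 would depart from CA at least once in every $m$ rounds, which again contradicts the bound. As $F$ is closed and communicating, $C=F$. Hence $V=\mathcal O(1)$ on $F$.

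By Step 1, the successors of histories in $F$ have value $\mathcal O(1)$ after outcomes $\mathsf a_2$, $\mathsf b_1$, and $\mathsf y_1$. They have value $\mathcal O(1/\epsilon)$ after $\mathsf n$ and $\mathsf s$.

**Step 3: a bounded difference for one player is bounded for the other.** For histories $x$ and $x'$, define

$$N_o=\sum_{t\ge1}\big[\Pr(o\text{ in round }t\mid x')-\Pr(o\text{ in round }t\mid x)\big],$$

where both players follow $\sigma$. The transition probabilities do not involve $d$ or $q$. Therefore, each $N_o$ is a rational function of $\epsilon$ with rational coefficients. This is the step that fails when winners are remembered.

By Table 1,

$$V(x')-V(x)=hJ_1+cJ_2+\tfrac12J_3-qJ_4,$$

where

$$J_1=N_{\mathsf a_1}-N_{\mathsf a_2},\quad J_2=N_{\mathsf b_2}-N_{\mathsf b_1},\quad J_3=N_{\mathsf y_2}-N_{\mathsf y_1},\quad J_4=N_{\mathsf f}+N_{\mathsf a_1}+N_{\mathsf b_1}.$$

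The numbers $h$, $c$, $1/2$, and $q$ are linearly independent over the rationals. If $V(x')-V(x)$ is bounded, comparing Laurent coefficients at $\epsilon=0$ shows that each $J_k$ is bounded. The corresponding difference for player 2 is

$$V(\bar x')-V(\bar x)=-hJ_1-cJ_2-\tfrac12J_3-q\,(J_4-J_1+J_2),$$

which is then also bounded.

We apply this to $x\in F$ and its successors after $\mathsf a_2$, $\mathsf b_1$, and $\mathsf y_1$. It follows that the successors of histories in $F$ have value $\mathcal O(1)$ after $\mathsf a_1$, $\mathsf b_2$, and $\mathsf y_2$ as well.

**Step 4: the payoff.** We average Eq. (2) uniformly over $F$. The expected value of $u$ is $-q+\mathcal O(\epsilon)$. Outcome $\mathsf f$ has probability $1-\mathcal O(\epsilon)$ and preserves the uniform distribution on $F$. Outcomes $\mathsf a_i$, $\mathsf b_i$, and $\mathsf y_i$ have probability $\mathcal O(\epsilon)$ and lead to values $\mathcal O(1)$. Outcomes $\mathsf n$ and $\mathsf s$ have probability $\mathcal O(\epsilon^2)$ and lead to values $\mathcal O(1/\epsilon)$. Therefore, $g=-q+\mathcal O(\epsilon)$. ∎
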